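# Packing several binding energies into one energy matrix: sharp resolution thresholds for mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy matrices are often fit to massively parallel data by ranking sequences according to predicted activity, dividing the ranking into $B$ bins, and maximizing the mutual information between bin and measurement. If sequences are modeled as Gaussian vectors, one matrix can report on only one linear combination of the energies that govern the experiment. Here we ask how many it can report on when sequences are discrete. For libraries with independent sites and an average of $n$ mutations per sequence, we prove that the answer at large $n$ is exactly $k$ whenever $n^{(k-1)/2}\ll B\ll n^{k/2}$. The maximal information therefore climbs a staircase as the resolution improves, and the Gaussian theory describes only the first step. The upper bound holds for all matrices and all choices of bins, with no logarithmic loss. We also determine the information attainable near a prescribed matrix, and show that the staircase is present in data sets of polynomial size. In particular, once $B\gg\sqrt n$, a single additive matrix scores asymptotically as well as a full two-protein thermodynamic model.

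## 1 Introduction

Much of quantitative biology rests on additive models of how sequence determines binding energy. The quantity measured in an experiment, however, usually depends on several such energies at once. Transcription from the *lac* promoter, for example, is a nonlinear function of the binding energies of CRP and RNA polymerase [1]. When an additive model explains a data set well, one would like to conclude that a single energy is at work and that the model has found it.

Mutual information offers a way to fit such models without knowing how activity is converted into measurements [2–4]. Atwal and Kinney [5] analyzed this approach and illustrated it with a solvable model in which sequences are Gaussian vectors. They argued that the Gaussian approximation should be accurate because a prediction sums contributions from many positions. They also suggested that comparing different dependence measures might reveal when the truth lies outside the model class.

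The central limit theorem, though, concerns one matrix viewed at fixed resolution. Inference searches over all matrices, at a resolution that improves with the amount of data. This raises a question: at a given resolution, how many energies can a single energy matrix encode?

Two extremes are understood. Most projections of a high-dimensional library behave like projections of a Gaussian [6, 7], but a maximizer need not be typical. At infinite resolution, almost every linear function of discrete variables is one-to-one, and so retains all information about the measurement [8]. That observation requires resolving individual sequences, of which there are exponentially many.

Here we solve the problem at the polynomial resolutions that lie between these extremes. After defining binned mutual information, we state the main result: each additional energy costs a factor of $\sqrt n$ in the number of bins, where $n$ is the mean number of mutations per sequence. Next we construct matrices that achieve this rate, and show that no matrix does better. We then work through three examples. The longer derivations are given in the appendices.

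The closest mathematical work is Littlewood–Offord theory. Halász [9] showed that a robustly $k$-dimensional sum of $n$ independent terms has concentration $O(n^{-k/2})$. The inverse theorems of Tao and Vu [10] and Nguyen and Vu [11] describe the coefficients of concentrated sums, with a logarithmic loss in the approximation of real coefficients. These results suggest our exponent, but they concern the distribution of one sum. We need to control what a binned sum reveals about *other* sums. Our proof borrows Halász's level sets and the dual sets used in [11], and combines them with a random division of the sites into blocks and with Stein's characterization of the Gaussian [12]. To our knowledge, both the staircase and the independence result behind it, Eq. (10), are new.

## 2 Inference using binned mutual information

### 2.1 Libraries and energies

A sequence $S=(S_1,\dots,S_D)$ has independent sites over an alphabet of size $q$, with an arbitrary distribution at each site. Given a wild-type sequence $w$, let $n=\sum_l\Pr(S_l\ne w_l)$. For fully random DNA, $n=3D/4$.

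The experiment depends on a vector $U\in\mathbb R^m$ of standardized additive energies:

$$
U=\sum_l u_l(S_l),\qquad \mathbb E\,u_l(S_l)=0,\qquad \operatorname{cov}(U)=\mathbf 1,\qquad |u_l(b)-u_l(b')|\le\delta\equiv\frac{C_0}{\sqrt n}. \tag{1}
$$

The last condition holds for all sites $l$ and letters $b,b'$, and says that no single mutation dominates. The measurement $M$ takes finitely many values, and $p(M|S)=\pi^*(M|U)$ with $\pi^*$ continuous in $U$.

All limits refer to a family of experiments in which $n\to\infty$ while $q$, $m$, $C_0$ and $\pi^*$ stay fixed. Everything else may vary. We write $x\ll y$ for $x/y\to0$. By Lindeberg's theorem, $U$ converges in distribution to a standard Gaussian vector $G$.

### 2.2 The objective function

An energy matrix $\theta$ has arbitrary real entries $\theta_l(b)$. Its prediction $R$, bin label $Z$ and binned information $I_B$ are

$$
R=\sum_l\theta_l(S_l),\qquad Z=\lceil B\,F(R)\rceil,\qquad I_B(\theta)=I[Z;M], \tag{2}
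$$

where $F(r)=\Pr(R\le r)$. The bins are thus equally populated, apart from ties. Since $I_B$ depends only on rank order, it is constant along the diffeomorphic modes of [4, 5]. More generally, a *$B$-binning* is any nondecreasing function of $R$ that takes at most $B$ values.

### 2.3 The Gaussian benchmark

For a subspace $V\subseteq\mathbb R^m$, the subscripts $V$ and $\perp$ denote projection onto $V$ and onto its orthogonal complement. With $M$ drawn from $\pi^*(\cdot|G)$, define

$$
\mathcal I(V)=I[G_V;M],\qquad \mathcal I_k=\max_{\dim V\le k}\mathcal I(V). \tag{3}
$$

The maximum exists because, by dominated convergence, $\mathcal I$ is continuous on the subspaces of each dimension. The number $\mathcal I_k$ is the information carried by the best $k$ energies. For $k\ge m$ it equals the total information $\lim I[S;M]$.

Suppose for a moment that $S$ were a Gaussian vector, with $R$ and $U$ linear in $S$. Let $V$ be the span of $\operatorname{cov}(U,R)$. Then $U_\perp$ is independent of $(R,U_V)$, so $I[R;M]\le\mathcal I_1$. In a Gaussian library, therefore, no number of bins yields more than $\mathcal I_1$.

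## 3 The information staircase

### 3.1 Maximal information

Our main result is that, for every integer $k\ge1$ and every family of experiments as in Section 2.1,

$$
B\gg n^{(k-1)/2}\quad\Longrightarrow\quad \liminf\,\max_\theta I_B(\theta)\ \ge\ \mathcal I_k, \tag{4}
$$

$$
B\ll n^{k/2}\quad\Longrightarrow\quad \limsup\,\max_\theta I_B(\theta)\ \le\ \mathcal I_k. \tag{5}
$$

Eq. (5) remains true if one also maximizes over all $B$-binnings. Whenever $\mathcal I_k<\mathcal I_{k+1}$, the step between these two values therefore occurs at $B$ of order $n^{k/2}$. In particular, if $B=\lceil n^x\rceil$ with $x>0$ and $2x$ not an integer, then

$$
\max_\theta I_B(\theta)\ \to\ \mathcal I_{\lceil 2x\rceil}. \tag{6}
$$

### 3.2 Information near a prescribed matrix

Fix a unit vector $e\in\mathbb R^m$. We say that a family of matrices *approaches* $e$ if the correlation between $R$ and $e\cdot U$ tends to 1. Since $\pi^*$ may ignore some coordinates of $U$, the energy $e\cdot U$ need not have any bearing on the measurement.

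If $n^{(k-1)/2}\ll B\ll n^{k/2}$, then every family approaching $e$ satisfies

$$
\limsup I_B(\theta)\ \le\ \max_{V\ni e,\ \dim V\le k}\mathcal I(V), \tag{7}
$$

and for some such family $I_B(\theta)$ converges to the right-hand side.

For $k=1$ this is the Gaussian landscape $I[e\cdot G;M]$. For larger $k$, a vanishingly small perturbation of a matrix can add any $k-1$ further energies to what that matrix reports.

### 3.3 Finite data

Given $N$ independent observations, let $\hat I_B(\theta)$ be Eq. (2) evaluated on their empirical distribution. Eqs. (4)–(6) hold in probability for $\hat I_B$ provided that

$$
(D+B)\log N\ll N. \tag{8}
$$

See Appendix B. The staircase is thus present in data sets of polynomial size. It is not caused by overfitting, and validation on held-out sequences from the same library will not remove it.

## 4 Packing energies into one matrix

We first derive Eq. (4) and the attainability of Eq. (7). The construction is the familiar one of storing several integers as the digits of a single number. Its cost is the number of values each digit must take.

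Let $V$ have orthonormal basis $e_1,\dots,e_j$ with $1\le j\le k$. For Eq. (7), take $e_1=e$. Let $T$ be a large integer and put $s=1/(T\sqrt n)$.

Round each mutational effect $e_i\cdot[u_l(b)-u_l(w_l)]$ to the nearest multiple of $s$. Let $X_i$ be the prediction of the rounded matrix, minus its mean. Then $X_i$ takes values in a translate of $s\mathbb Z$. Rounding errors occur only at mutated sites, so

$$
\mathbb E(X_i-e_i\cdot U)^2\le \frac{ns^2}{4}=\frac1{4T^2}.
$$

Now define a single energy matrix by

$$
R=X_1+\mu X_2+\dots+\mu^{j-1}X_j,\qquad \mu=\frac{s}{8T}. \tag{9}
$$

With probability $1-O(T^{-2})$, all $|X_i|\le T$. On this event $R$ orders the vectors $(X_1,\dots,X_j)$ lexicographically, because $2T\mu/(1-\mu)<s$. There is therefore a binning $Z_0$ of $R$ that determines $X_1,\dots,X_{j-1}$ and $\lfloor TX_j\rfloor$ on this event. Its number of bins is at most

$$
B_0=(2T^2\sqrt n+1)^{j-1}(2T^2+1).
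$$

If $B\gg n^{(k-1)/2}$, we can let $T\to\infty$ slowly enough that $B_0\ll B$. Then $Z_0$ determines $U_V$ up to an error that vanishes in probability, and the matrices in Eq. (9) approach $e_1$.

Equally populated bins do just as well. For any cut point $c$, the event $\{R\le c\}$ is contained in $\{Z\le\lceil BF(c)\rceil\}$, and the latter has probability less than $F(c)+1/B$. Hence $Z$ determines $Z_0$ except with probability at most $B_0/B$.

It follows that there are functions $\hat U(Z)$ for which $(\hat U,M)$ converges in distribution to $(G_V,M)$. Mutual information obeys the data processing inequality and is lower semicontinuous under convergence in distribution. Thus $\liminf I[Z;M]\ge\mathcal I(V)$, and the same holds for $Z_0$. Choosing the best $V$ completes the derivation.

## 5 Limits on packing

A general matrix need not resemble Eq. (9). Its entries may span any number of scales and obey approximate arithmetic relations, and its bins may have very different widths. The following result covers all of these possibilities.

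*Let $B\ll n^{k/2}$. In each experiment, let $Z$ be any $B$-binning of any energy matrix. Then there are subspaces $V$ of dimension at most $k$, one for each experiment, such that for every fixed $\xi\in\mathbb R^m$,*

$$
\sup_{|f|\le1}\Big|\,\mathbb E\big[f(Z)e^{i\xi\cdot U}\big]-e^{-|\xi_\perp|^2/2}\,\mathbb E\big[f(Z)e^{i\xi_V\cdot U}\big]\Big|\ \to\ 0. \tag{10}
$$

In words, $U_\perp$ is asymptotically independent of the pair $(Z,U_V)$.

Appendix A gives the proof, which runs as follows. A matrix conveys information about $U$ through its *resonances*, the frequencies $t$ at which most mutations barely change $e^{itR}$. Each resonance points along one direction in energy space. If resonances point along $k+1$ independent directions, their integer combinations force the distribution of $R$ to spread over at least of order $n^{k/2}$ resolvable cells. This is more than the bins can distinguish.

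We now deduce Eq. (5). Let $\Pi$ be the probability vector $p(\cdot|Z)$, and label the bins $1,\dots,B$. Pass to a subsequence that attains the upper limit of $I[Z;M]$. By compactness we may also assume that $V$ converges and that $(\Pi,Z/B,U,M)$ converges in distribution. Denote the limit by $(\Pi,\zeta,G,M)$. It has three properties.

1. By Eq. (10), $G_\perp$ is independent of $(\Pi,\zeta,G_V)$.
2. By continuity of $\pi^*$, the law of $M$ given $(\Pi,\zeta,G)$ is $\pi^*(\cdot|G)$.
3. The law of $M$ given $\Pi$ is $\Pi$, since the identity $\mathbb E[f(\Pi)(1_{M=j}-\Pi_j)]=0$ passes to the limit for continuous $f$.

The first two properties make $\Pi\to G_V\to M$ a Markov chain. Writing $H$ for the entropy of a probability vector, the third gives

$$
I[Z;M]=H(\mathbb E\Pi)-\mathbb EH(\Pi)\ \to\ I[\Pi;M]\ \le\ \mathcal I(V).
$$

This proves Eq. (5).

For Eq. (7), standardize $R$, which does not change $Z$. Then $R-e\cdot U\to0$ in mean square, so $F$ converges uniformly to the standard normal distribution function. Because $B\to\infty$, the limit $\zeta$ is that function evaluated at $e\cdot G$. Property 1 now says that $e\cdot G$ is independent of $G_\perp$, which forces $e\in V$.

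## 6 Worked examples

### 6.1 Stabilizing selection

Suppose that sequences are selected ($M=1$) for having all $m$ energies near their mean values:

$$
\pi^*(1|U)=p_1(1+\kappa)^{m/2}e^{-\kappa|U|^2/2}.
$$

Here $\kappa>0$, and the selected fraction $p_1$ is small. Given $M=1$, the vector $G$ is Gaussian with covariance $\mathbf 1/(1+\kappa)$. Unselected sequences contribute only $O(p_1^2)$ to the information. Therefore

$$
\mathcal I_k=\min(k,m)\,\frac{p_1}{2}\Big[\log(1+\kappa)-\frac{\kappa}{1+\kappa}\Big]+O(p_1^2).
$$

To leading order the staircase has $m$ equal steps. The Gaussian theory underestimates its top by a factor of $m$.

### 6.2 The *lac* promoter

Let the binding energies $P$ of RNA polymerase and $Q$ of CRP be fixed nonconstant affine functions of $U_1$ and $U_2$, respectively. In the model of [1, 5], the transcription rate is a strictly decreasing function of

$$
P-g(Q),\qquad g(Q)=\log\frac{1+e^{-Q-\gamma}}{1+e^{-Q}},
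$$

where $\gamma\ne0$ is the interaction energy. Assume that the distribution of $M$ depends continuously and injectively on this rate.

Then $\mathcal I_1<\mathcal I_2$. Otherwise $\pi^*$ would depend on only one projection of $G$, and $P-g(Q)$ would be constant along a fixed direction. This is impossible because $g'$ is not constant.

For $B\ll\sqrt n$, every energy matrix therefore falls short of the total information by at least $\mathcal I_2-\mathcal I_1-o(1)$. For $B\gg\sqrt n$, one matrix closes the gap. A procedure that counts relevant dimensions by adding projections until the information saturates, as in [2], would then count only one.

Changing the dependence measure does not help. Section 4 used only data processing and lower semicontinuity, which hold for every $f$-information with $f$ convex and continuous on $[0,\infty)$. The same packed matrix thus asymptotically maximizes all of these measures at once. In this regime, the comparison proposed in [5] finds a common near-optimum even though the model is wrong.

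### 6.3 A correct model and a decoy

Suppose instead that $\pi^*$ depends only on $U_1$, so that the additive model is correct. Let $U_2$ be an unrelated energy, and apply Eq. (7) with $e\cdot U=U_2$.

If $1\ll B\ll\sqrt n$, every family of matrices approaching this decoy has $I_B\to0$. If $B\gg\sqrt n$, Section 4 provides a family that approaches the decoy and captures all of the information. The exact maximizer may still lie near the truth, but its advantage over matrices asymptotically uncorrelated with the truth vanishes.

## 7 Discussion

We have found that a single energy matrix, viewed through $B$ bins, can carry about $2\log B/\log n$ energies. The Gaussian library model of [5] gives the correct maximal information for $1\ll B\ll\sqrt n$, even though the maximization includes matrices whose predictions are far from Gaussian. Beyond this range, a more accurate estimate of mutual information can be a worse guide to mechanism.

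One remedy is to require a monotone noise function, as is done in fits of global epistasis [13]. For binary $M$, Eq. (5) shows that this removes the gain from packing. If $\pi(1|R)$ is nondecreasing, replace it by $\lceil B\pi(1|R)\rceil/(B+1)$. This is a function of a $(B+1)$-binning, and it lowers the log likelihood of each observation by at most $1/B$. Taking $B=\lceil n^{1/4}\rceil$ bounds the expected log likelihood by $\mathcal I_1-H[M]+o(1)$, uniformly over matrices and monotone noise functions.

Our results are asymptotic, and they assume independent sites and small mutational effects. The library of [1] had $n\approx9$. This suggests that packing may need few bins in practice, but we have not computed constants or shown that any published fit was affected. It also remains open whether local search algorithms find packed matrices, and what shape each step takes when $B/n^{k/2}$ tends to a constant.

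## Appendix A: Derivation of Eq. (10)

Throughout this appendix $B\ll n^{k/2}$. Note that $|u_l|\le\delta$, because $u_l$ is centered.

### A.1 Smoothing the predictions

Let $S'$ be an independent copy of $S$, and put $\Delta_l=\theta_l(S_l)-\theta_l(S_l')$. For $\sigma>0$ define

$$
c_l(t)=\mathbb E\,e^{it\theta_l(S_l)},\qquad \psi_l(t)=1-|c_l(t)|^2=\mathbb E[1-\cos t\Delta_l],
$$

$$
\psi(t)=\sigma^2t^2+\sum_l\psi_l(t),\qquad \Xi(\alpha)=\int e^{-\alpha\psi(t)}dt\ \le\ \frac1\sigma\sqrt{\frac\pi\alpha}. \tag{11}
$$

Since $1-\cos x=|e^{ix}-1|^2/2$, the function $\sqrt\psi$ is even and subadditive. Write $\rho=\sigma\,\Xi(1/2)$.

Let $\tilde R=R+\sigma W$, where $W$ is an independent standard normal variable. The characteristic function of $\tilde R$ has modulus at most $e^{-\psi/2}$, so its density is at most $\Xi(1/2)/2\pi$. For any $c$ and any $x\ge0$,

$$
\Pr(|R-c|\le\sigma x)\,\Pr(|W|\le1)\ \le\ \Pr\big(|\tilde R-c|\le\sigma(x+1)\big)\ \le\ (x+1)\rho/\pi .
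$$

Averaging over $x$ distributed as $|W|$ gives $\Pr(|R-c|\le\sigma|W|)\le\rho$.

Place the cut points of $Z$ strictly between attained values of $R$, and let $\tilde Z$ be the bin containing $\tilde R$. Then $\Pr(\tilde Z\ne Z)\le B\rho$.

The quantity $\rho$ is continuous in $\sigma$ and tends to $\sqrt{2\pi}$ as $\sigma\to\infty$. Put $\rho_0=B^{-1/2}n^{-k/4}$. If $\rho=\rho_0$ for some $\sigma$, use that $\sigma$. Otherwise $\rho>\rho_0$ for every $\sigma$, and we take $\sigma$ so small that $\Pr(\tilde Z\ne Z)\le1/n$. In either case,

$$
\Pr(\tilde Z\ne Z)\to0,\qquad \rho\,n^{k/2}\to\infty. \tag{12}
$$

It now suffices to prove Eq. (10) with $f(\tilde R)$ in place of $f(Z)$.

### A.2 Choosing a block size

Fix an integer $\lambda\ge2$ and put $\Lambda=\lambda^{(k+1)/2}$. Run through the values $\beta=\lambda^{-j}/2$ for $j=0,1,\dots$, and stop at the first one with $\Xi(\beta/\lambda)\le\Lambda\,\Xi(\beta)$.

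Every value reached satisfies $\Xi(1/2)\le(2\beta)^{(k+1)/2}\Xi(\beta)$. By Eq. (11), this implies $\rho\le\sqrt{2\pi}\,(2\beta)^{k/2}$. The search therefore stops, and by Eq. (12) it stops with $\beta n\to\infty$.

Set $\alpha=2\beta/\lambda$. Then $1/\alpha$ is an integer, $\alpha\le\min(\beta,1/\lambda)$, and

$$
\Xi(\alpha/2)\le\Lambda\,\Xi(\beta),\qquad \rho\le(\lambda\alpha)^{(k+1)/2}\sigma\,\Xi(\beta),\qquad \epsilon\equiv\delta^2/\alpha\to0. \tag{13}
$$

Let $\langle\cdot\rangle$ denote the average over $t$ with density $e^{-\beta\psi}/\Xi(\beta)$. Jensen's inequality gives $\Lambda\ge\exp[(1-1/\lambda)\beta\langle\psi\rangle]$. Hence

$$
\alpha\langle\psi\rangle\le 2(k+1)\frac{\log\lambda}{\lambda}. \tag{14}
$$

### A.3 Resonances point along at most $k$ directions

Fix $\tau>0$, and fix $K$ large enough that $\Lambda e^{-K/2}\le1/2$. Define the set of resonances and their directions by

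$$
\mathcal T=\{t:\alpha\psi(t)\le K\},\qquad \omega(t)=\sum_l\mathbb E\big[u_l(S_l)\sin t\Delta_l\big].
$$

The Cauchy–Schwarz inequality and $\sin^2x\le2(1-\cos x)$ give $|\omega|^2\le2\psi$. Also,

$$
\Xi(\beta)\le\Xi(\alpha)\le|\mathcal T|+e^{-K/2}\,\Xi(\alpha/2),
$$

where $|\mathcal T|$ is Lebesgue measure. By Eq. (13), it follows that $\Xi(\beta)\le2|\mathcal T|$.

We claim that, for all large $n$, there is a subspace $V$ of dimension at most $k$ with

$$
\sqrt\alpha\,|\omega(t)_\perp|\le\tau\qquad\text{for all }t\in\mathcal T. \tag{15}
$$

Suppose this fails along a subsequence. We can then choose $t_1,\dots,t_{k+1}\in\mathcal T$ so that each $v_i=\sqrt\alpha\,\omega(t_i)$ lies farther than $\tau$ from the span of its predecessors. These vectors have length at most $\sqrt{2K}$ and Gram determinant at least $\tau^{2(k+1)}$. Hence $|\sum_i z_iv_i|\ge c\|z\|$ for all $z$, where $\|z\|=\sum_i|z_i|$ and $c>0$ depends only on $k$, $K$ and $\tau$.

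For $z\in\mathbb Z^{k+1}$ put $t_z=\sum_iz_it_i$. We use the inequality

$$
\Big|\sin\sum_iz_ix_i-\sum_iz_i\sin x_i\Big|\le\pi^2\|z\|\sum_i|z_i|(1-\cos x_i).
$$

To verify it, reduce each $x_i$ to $[-\pi,\pi]$ and apply $|\sin y-y|\le y^2$ to every sine. By Cauchy–Schwarz, the left side is then at most $2\|z\|\sum_i|z_i|x_i^2$. Finally, $x_i^2\le\pi^2(1-\cos x_i)/2$.

Taking $x_i=t_i\Delta_l$, multiplying by $|u_l|\le\delta$, and summing expectations over $l$ gives

$$
\Big|\sqrt\alpha\,\omega(t_z)-\sum_iz_iv_i\Big|\le\pi^2K\sqrt\epsilon\,\|z\|^2 .
$$

Put $r=c/(2\pi^2K\sqrt\epsilon)$, which is a constant multiple of $\sqrt{\alpha n}$ and tends to infinity. For $\|z\|\le r$ we obtain $\sqrt\alpha\,|\omega(t_z)|\ge c\|z\|/2$. Together with $|\omega|^2\le2\psi$ and subadditivity, this yields

$$
c\|z\|/3\ \le\ \sqrt{\alpha\psi(t_z)}\ \le\ \sqrt K\,\|z\|. \tag{16}
$$

Fix an integer $\ell>6\sqrt K/c$. Consider the translates $t_z+\mathcal T$ with $z\in\ell\,\mathbb Z^{k+1}$ and $\|z\|\le r/2$. Their number is at least a constant times $r^{k+1}$. They are disjoint, since an overlap would give $\sqrt{\alpha\psi(t_{z-z'})}\le2\sqrt K$, contrary to Eq. (16). Because $\psi(t)\ge\sigma^2t^2$, they all lie in the interval $\sigma\sqrt\alpha\,|t|\le\sqrt K(1+r/2)$.

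Comparing lengths gives

$$
\sigma|\mathcal T|=O\big(\alpha^{-1/2}r^{-k}\big)=O\big(\alpha^{-(k+1)/2}n^{-k/2}\big).
$$

Since $\Xi(\beta)\le2|\mathcal T|$, Eq. (13) now implies $\rho=O(n^{-k/2})$. This contradicts Eq. (12) and proves Eq. (15).

### A.4 One block reveals little about the other directions

Form a random set $A$ by including each site independently with probability $\alpha$. For a unit vector $a$, put

$$
Y=\sum_{l\in A}\theta_l(S_l)+\sigma\sqrt\alpha\,W,\qquad x=\sum_{l\in A}a\cdot u_l(S_l),\qquad \bar x=\mathbb E[x\,|\,A,Y].
$$

The variable $x$ is a sum of independent centered terms. Once $\epsilon\le1$,

$$
\mathbb Ex^2=\alpha,\qquad \mathbb Ex^4\le3\alpha^2+\alpha\delta^2\le4\alpha^2. \tag{17}
$$

We will show that $\mathbb E\bar x^2$ is much smaller than $\alpha$ when $a\perp V$.

First we confine $Y$ to a set of small measure. The function $e^{-\beta\psi}$ is the characteristic function of a Gaussian variable plus an independent compound Poisson variable. Therefore

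$$
\chi(y)=\int e^{-\beta\psi(t)}\cos(ty)\,dt
$$

satisfies $0\le\chi\le\Xi(\beta)$ and $\int\chi=2\pi$. The set $\Omega=\{\chi\ge\Xi(\beta)/2\}$ thus has measure at most $4\pi/\Xi(\beta)$.

Let $Y'$ be a conditionally independent copy of $Y$ given $A$, and put $\phi_l=1-\alpha\psi_l\in[1/2,1]$. Then

$$
\mathbb E\cos t(Y-Y')=e^{-\alpha\sigma^2t^2}\prod_l\phi_l\ \ge\ 1-\alpha\psi(t).
$$

Consequently $\mathbb E[1-\chi(Y-Y')/\Xi(\beta)]\le\alpha\langle\psi\rangle$. Markov's inequality gives $\Pr(Y-Y'\notin\Omega)\le2\alpha\langle\psi\rangle$.

Given $A$, regard $\bar x$ as a function of $Y$ and multiply it by the density of $Y$. The product has Fourier transform $\Gamma(t)=\mathbb E[xe^{itY}|A]$. Split $\mathbb E|\bar x|$ according to whether $Y\in Y'+\Omega$. Cauchy–Schwarz on each part, and Plancherel's theorem on the first, give

$$
\mathbb E|\bar x|\le\left(\frac{2}{\Xi(\beta)}\int\mathbb E|\Gamma(t)|^2dt\right)^{1/2}+\sqrt\alpha\,\big(2\alpha\langle\psi\rangle\big)^{1/2}. \tag{18}
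$$

Next we bound $\Gamma$. Let $d_l=\mathbb E[a\cdot u_l(S_l)\,e^{it\theta_l(S_l)}]$, so that

$$
\Gamma=e^{-\alpha\sigma^2t^2/2}\sum_{l\in A}d_l\prod_{j\in A\setminus\{l\}}c_j .
$$

Averaging over $A$, with a star denoting complex conjugation,

$$
\begin{aligned}
\mathbb E|\Gamma|^2&=e^{-\alpha\sigma^2t^2}\Big(\prod_l\phi_l\Big)\left[\alpha\sum_l\frac{|d_l|^2}{\phi_l}+\alpha^2\sum_{l\ne j}\frac{d_lc_l^*}{\phi_l}\,\frac{d_j^*c_j}{\phi_j}\right]\\
&\le e^{-\alpha\psi}\left[2\alpha\sum_l|d_l|^2+\alpha^2\Big|\sum_l\frac{d_lc_l^*}{\phi_l}\Big|^2\right].
\end{aligned}
$$

Because $u_l$ is centered, $|d_l|^2\le\delta^2\psi_l$. For the same reason, the real part of $d_lc_l^*=\mathbb E[a\cdot u_l(S_l)\,e^{it\Delta_l}]$ has size at most $\delta\psi_l$. The imaginary parts sum to $a\cdot\omega$. Finally, $|1/\phi_l-1|\le\psi_l$ and $|d_lc_l^*|\le\delta$.

The last sum above therefore has modulus at most $|a\cdot\omega|+2\delta\psi$, and

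$$
\mathbb E|\Gamma|^2\le\alpha e^{-\alpha\psi}\Big[2\alpha(a\cdot\omega)^2+\epsilon\,\big(2\alpha\psi+8\alpha^2\psi^2\big)\Big].
$$

Now take $a\perp V$. On $\mathcal T$ use Eq. (15), and off $\mathcal T$ use $|\omega|^2\le2\psi$. With $C$ denoting absolute constants,

$$
\mathbb E|\Gamma|^2\le C\alpha\,\big(\tau^2+e^{-K/4}+\epsilon\big)\,e^{-\alpha\psi/2}.
$$

Substituting this into Eq. (18) and using Eqs. (13) and (14),

$$
\frac{\mathbb E|\bar x|}{\sqrt\alpha}\le C\sqrt{\Lambda\big(\tau^2+e^{-K/4}+\epsilon\big)}+\sqrt{\frac{4(k+1)\log\lambda}{\lambda}} .
$$

The right side can be made arbitrarily small by choosing first $\lambda$, then $\tau$ and $K$, and then $n$. Hölder's inequality gives $\mathbb E\bar x^2\le(\mathbb E|\bar x|)^{2/3}(\mathbb E\bar x^4)^{1/3}$, and $\mathbb E\bar x^4\le4\alpha^2$ by Eq. (17).

Letting $\lambda$, $\tau$ and $K$ vary slowly enough with $n$, we obtain choices of $\alpha$ and $V$ for which

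$$
\alpha\to0,\qquad \epsilon\to0,\qquad \eta^2\equiv\sup_{a\perp V,\ |a|=1}\frac{\mathbb E\bar x^2}{\alpha}\to0. \tag{19}
$$

### A.5 Combining the blocks

Assign each site independently and uniformly to one of $1/\alpha$ blocks. Each block has the same distribution as $A$. Define $Y_j$, $x_j$ and $\bar x_j$ for block $j$ as in A.4, using a unit vector $a\perp V$ and independent normal variables $W_j$. Let $y_j$ be the contribution of block $j$ to $\xi\cdot U$. We may take $\tilde R=\sum_jY_j$. Given the assignment, the blocks are independent.

Put $\Phi=f(\tilde R)e^{i\xi\cdot U}$ with $|f|\le1$. Given the assignment, $\Phi e^{-iy_j}$ depends on block $j$ only through $Y_j$. Hence

$$
\mathbb E\big[\Phi e^{-iy_j}(x_j-\bar x_j)\big]=0 .
$$

Expanding the exponential and using Eqs. (17) and (19),

$$
\big|\mathbb E[\Phi\,(x_j-ix_jy_j-\bar x_j)]\big|\le\tfrac12\mathbb E\big[|x_j|y_j^2\big]+\mathbb E|y_j\bar x_j|\le\alpha^{3/2}|\xi|^2+\alpha\eta|\xi| .
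$$

We now sum over the $1/\alpha$ blocks. The $x_j$ add up to $a\cdot U$. The $\bar x_j$ are conditionally independent and centered, so $\mathbb E(\sum_j\bar x_j)^2\le\eta^2$. The sum $\sum_jx_jy_j$ has conditional mean exactly $a\cdot\xi$, and by Eq. (17) its expected conditional variance is at most $4\alpha|\xi|^2$. Therefore

$$
\big|\mathbb E[\Phi\,(a\cdot U-i\,a\cdot\xi)]\big|\le(1+|\xi|)^2(\sqrt\alpha+\eta). \tag{20}
$$

Eq. (10) is trivial if $\xi_\perp=0$. Otherwise take $a=\xi_\perp/|\xi_\perp|$, and set

$$
h(s)=\mathbb E\big[f(\tilde R)\,e^{i(\xi_V+sa)\cdot U}\big].
$$

Applied at $\xi_V+sa$, Eq. (20) says that $h'(s)+s\,h(s)\to0$, uniformly in $f$ and in $0\le s\le|\xi_\perp|$. Integrating gives $h(|\xi_\perp|)-e^{-|\xi_\perp|^2/2}h(0)\to0$. Together with Eq. (12), this is Eq. (10). ∎

## Appendix B: Finite data

Consider the events that specify a value of $M$ and a union of bins of some $(B+1)$-binning of some energy matrix. We count how many subsets these events can cut from $N$ observations.

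The ranking of $N$ sequences, ties included, is fixed by the signs of $\binom N2$ linear forms in $qD$ variables. There are at most $N^{2qD}$ such sign patterns. For each one there are at most $(N+1)^B$ placements of the cuts and $2^{B+1}$ unions of bins. The logarithm of the number of subsets is thus $O((D+B)\log N)$.

The Vapnik–Chervonenkis inequality [14] states that, for a class of events cutting at most $s_N$ subsets from any $N$ points, the expected largest difference between empirical and true probabilities is $O(\sqrt{\log(2s_N)/N})$. Under Eq. (8), the empirical and true laws of $(Z,M)$ therefore become close in total variation, in probability, uniformly over matrices and binnings.

Mutual information is uniformly continuous in total variation, however many values $Z$ takes. Indeed, $H[M|Z]=\sum_z\varphi(p(z,\cdot))$, where $\varphi(v)=-\sum_jv_j\log(v_j/\|v\|)$ is continuous and homogeneous of degree one. By compactness, for every $\tau>0$ there is a $C_\tau$ such that

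$$
|\varphi(v)-\varphi(v')|\le\tau\big(\|v\|+\|v'\|\big)+C_\tau\|v-v'\| .
$$

Summing over $z$ proves the assertion. The empirical and true values of $I[Z;M]$ thus differ by $o(1)$ in probability, uniformly.

The empirical quantile bins define a binning of sequence space with at most $B+1$ values. Since Eq. (5) holds for all binnings, it carries over to $\hat I_B$.

For Eq. (4), use the matrix and the binning $Z_0$ of Section 4. The empirical information of $Z_0$ is at least $\mathcal I_k-o(1)$ in probability. The argument about cut points in that section applies to any distribution, including the empirical one. Some function of the empirical quantile bin therefore agrees with $Z_0$ on all but a fraction $B_0/B$ of the data. Continuity and the data processing inequality give $\hat I_B(\theta)\ge\mathcal I_k-o(1)$ in probability. ∎
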